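# A Short Proof of the KL Guarantee for Particle Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Mirror Descent (PMD) approximates a Bayesian posterior by alternating a stochastic mirror step with a weighted kernel density estimate. Dai, He, Dai and Song bounded its expected KL error using inexact prox-mappings and $L_1$ and $L_2$ bounds for kernel estimators. We prove their theorem, with its original hypotheses, stepsize and conclusion, in two paragraphs. The proof shows that those hypotheses keep the number of particles bounded, so the theorem alone does not yield the intended rate. We therefore prove the rate as well. For periodic models of any smoothness $\beta>0$, and with a safeguarded kernel step, $\lceil t^{2+d/\beta}\rceil$ particles at step $t$ give error $O(1/T)$ after $T$ steps. These proofs are elementary and assume nothing about the iterates. An example shows that the original tuning does not achieve this rate in general.

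## 1 Introduction

Bayesian inference turns a prior $p(\theta)$ and data $x_1,\dots,x_N$ into the posterior $q^*(\theta)\propto p(\theta)\prod_n p(x_n|\theta)$ of a $d$-dimensional parameter. This density can seldom be normalized or sampled directly, and for large $N$ even one evaluation is costly. Particle Mirror Descent, due to Dai et al. [1], reads one data point per iteration and represents its current estimate by smoothed particles. Their main result [1, Theorem 6] bounds the expected KL-divergence from $q^*$ to the last iterate.

Any analysis of PMD faces two difficulties: i) a kernel estimate can *vanish* where the posterior does not, and ii) *smoothing errors accumulate* over the iterations. The proof in [1] assumes an almost sure lower bound on the iterates to handle the first. For the second, it treats each kernel estimate as an inexact prox-mapping. Later work studies idealized iterations [2, 3] or proves asymptotic convergence of related algorithms [4, 5]. We know of no other proof of the theorem.

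In this paper, we give a direct analysis with the following features.

**Simplicity.** The theorem of [1] follows in full from two observations: its hypotheses bound the bandwidth from below, and they bound the divergence from above (Theorem 1).

**Growing samples.** The first observation also means that the theorem does not apply when the number of particles tends to infinity. For that regime we prove bounds of the same form, using assumptions only on the model and the kernel (Theorems 2 and 3).

**Scope.** Theorems 2 and 3 concern safeguarded versions of PMD on the torus. We do not prove the rate for the algorithm exactly as tuned in [1], because it is false for that tuning (Proposition 4).

Sections 2 and 3 describe the algorithms, Section 4 states the results, and the appendices contain the complete proofs.

We write $\Omega$ for the support of the prior and $|\Omega|$ for its volume. Integrals and norms of functions of $\theta$ are over $\Omega$. For a kernel $K$, let $K_h=h^{-d}K(\cdot/h)$. With $m_t$ particles at step $t$, put
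$$h_t=m_t^{-1/(d+2\beta)},\qquad r_t=h_t^{\beta},\qquad\text{so that}\qquad r_t^2=\frac1{m_th_t^d}.$$

## 2 Mirror Descent View of the Posterior

Let
$$F_n(\theta)=p(\theta)\,p(x_n|\theta)^N,\qquad F=\Big(\prod_{n=1}^NF_n\Big)^{1/N},\qquad Z=\int F .$$
Then $q^*=F/Z$ minimizes $\int q\log(q/F)$ over densities $q$. At step $t$, draw an index $n_t$ uniformly and independently of the past. The stochastic gradient at the current iterate $\tilde q_t$, and the exact entropic mirror step [6] with stepsize $\gamma_t$, are
$$g_t=\log\frac{\tilde q_t}{F_{n_t}},\qquad \tilde q_t^{+}\ \propto\ \tilde q_t\,e^{-\gamma_tg_t}=\tilde q_t^{\,1-\gamma_t}F_{n_t}^{\gamma_t}\quad\text{on }\Omega.\tag{1}$$
The density $\tilde q_t^+$ is in general intractable and has to be estimated.

## 3 Particle Mirror Descent and Its Safeguards

### 3.1 The Original Update

PMD starts from $\tilde q_1=p$. At step $t$ it draws $\theta_1,\dots,\theta_{m_t}$ independently from $\tilde q_t$ and sets
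$$\tilde q_{t+1}=\sum_i\alpha_iK_{h_t}(\cdot-\theta_i),\qquad \alpha_i=\frac{e^{-\gamma_tg_t(\theta_i)}}{\sum_je^{-\gamma_tg_t(\theta_j)}}.\tag{2}$$
We condition the particles to lie in $\Omega$. Giving weight zero to particles outside $\Omega$ instead would not change the proof of Theorem 1. A kernel is called *$\beta$-valid* if it is bounded, $\int K=1$, and its moments of orders $1,\dots,\lfloor\beta\rfloor$ vanish.

The next two updates are defined on the torus $\Omega=(\mathbb R/\mathbb Z)^d$, with periodized kernels. They use constants $0<a<b$ such that $p$ and every $F_n$ take values in $[a,b]$, the ratio $\Delta=b/a$, and a bound $\mu\ge\|K\|_2$.

### 3.2 Nonnegative Kernels with a Floor

For $K\ge0$, we smooth twice and mix in a small uniform component:
$$\tilde q_{t+1}=\frac{\sum_i\alpha_iG_{h_t}(\cdot-\theta_i)+\lambda_t}{1+\lambda_t},\qquad G=K*K.\tag{3}$$
Here $\lambda_t=B_t\mu^2r_t^2$ and $B_t=[\Delta(1+m_{t-1})]^{\gamma_t}$, with the convention $m_0=\Delta$. The number $B_t$ will bound the ratio of the largest to the smallest weight.

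### 3.3 Signed Kernels with Clipping

A higher-order kernel takes negative values, so the estimate must be corrected before it can be sampled. We keep an unnormalized iterate $f_t$, with $f_1=p$, and draw the particles from $\tilde q_t=f_t/\int f_t$. With $u_t=f_t^{1-\gamma_t}F_{n_t}^{\gamma_t}$ and $G=2K-K*K$, set
$$\rho_t=\frac1{m_t}\sum_i\frac{u_t(\theta_i)}{\tilde q_t(\theta_i)}\,G_{h_t}(\cdot-\theta_i),\qquad f_{t+1}=\min\{b,\max\{a,\rho_t\}\}.\tag{4}$$
When the clipping is inactive, $\tilde q_{t+1}$ is exactly the update (2) with kernel $G$.

## 4 Theoretical Guarantees

We first prove the theorem of [1] as stated, and then let the number of particles grow.

### 4.1 The Bound under the Original Assumptions

The hypotheses of [1] are the following.

- **(A1)** The prior and the likelihood are $(\beta;\mathcal L)$-Hölder.
- **(A2)** $K$ is $\beta$-valid and compactly supported, say in $[-R,R]^d$, with $\|K\|_2\le\mu$ and $\int\|z\|^\beta|K(z)|\,dz\le\nu$.
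- **(A3)** $\Omega\subset\mathbb R^d$ is bounded, and for some $\Delta>0$ every $\tilde q_t^+$ is almost surely at least $\Delta^{-1}$ on $\Omega$.

As in [1, Appendix E], $M$ is an almost sure bound on $\max_{t\le T}\|g_t\|_\infty$. Let $D_1=KL(q^*\|\tilde q_1)$.

**Theorem 1** ([1, Theorem 6]). *Assume (A1)–(A3), and run (2) with $\gamma_t=\min\{\frac2{t+1},\frac{\Delta r_t}{M}\}$. Then*
$$\mathbb E\,KL(q^*\|\tilde q_T)\le\frac{2\max\{D_1,M^2\}}T+\mathcal C_1\frac{\sum_{t=1}^Tt^2r_t^2}{T^2}+\mathcal C_2\,r_T,\tag{5}$$
*where $\mathcal C_1=c(\mu+\nu\mathcal L)^2\mu^2\Delta$, $\mathcal C_2=cM(\mu+\nu\mathcal L)$ and $c=2(2R)^{d/2}(3R)^\beta|\Omega|^{-\beta/d}$.*

**Remark (the constant).** The factor $c$ is the unspecified $O(1)$ of [1]. It is independent of $T$, $(m_t)$, $M$, $\Delta$ and $\mathcal L$. The constant in [1] already absorbs $\int\sqrt{\tilde q_t}$, which depends on $\Omega$. An example in Appendix A shows that it must also depend on the kernel.

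**Remark (the hypotheses).** The proof, in Appendix A, shows that (A3) forces $h_t\ge|\Omega|^{1/d}/(3R)$. With a smaller bandwidth, the estimate misses part of $\Omega$ with positive probability, and the expected divergence is infinite. The schedule $m_t\asymp t^{2+d/\beta}$, from which [1] derives the rate $O(1/T)$, is therefore incompatible with (A3).

### 4.2 The Rate with a Growing Number of Particles

We now work on the torus. The bias estimate of [1] also needs the absence of a boundary, since it expands the density over a full kernel window around every point. In place of (A1)–(A3), we assume the following.

- **(B1)** $p$ and all $F_n$ take values in $[a,b]\subset(0,\infty)$. From now on $\Delta=b/a$ and $M=\max_n\|N\log p(x_n|\cdot)\|_\infty$, so $M$ bounds only the first gradient $g_1$.
- **(B2)** $\big\|q^*(\cdot+z)-\sum_{|s|<\beta}\frac{z^s}{s!}D^sq^*\big\|_2\le\mathcal L\|z\|^\beta$ for all $z\in\mathbb R^d$.
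- **(B3)** $K$ is even, satisfies (A2) with $R=1/4$, and has $\int\|z\|^{2\beta}|K(z)|\,dz\le\nu^2$.

Products of $\beta$-Hölder functions on the torus are $\beta$-Hölder. Hence (B2) holds for some $\mathcal L$ whenever the prior and the likelihoods are $\beta$-Hölder.

**Theorem 2** (Nonnegative kernels). *Assume (B1)–(B3), $\beta\le1$ and $K\ge0$. Run (3) with $\gamma_t=\frac2{t+1}$. For all $(m_t)$ and $T\ge2$,*
$$\mathbb E\,KL(q^*\|\tilde q_T)\le\frac{2M^2}T+\frac4{T^2}\sum_{t<T}\big(B_t\mu^2+\Delta\nu^2\mathcal L^2\big)\,t^2r_t^2 .$$

**Theorem 3** (Any smoothness). *Assume (B1)–(B3) for some $\beta>0$, and suppose the Fourier transform of $K$ satisfies $0\le\hat K\le2$. Run (4) with $\gamma_t=\min\{1,\frac\Delta{t+1}\}$. For all $(m_t)$ and $T\ge2$,*
$$\mathbb E\,KL(q^*\|\tilde q_T)\le\frac{2\Delta^4\log^2\Delta}T+4\Delta^2\big(4\Delta\mu^2+\nu^2\mathcal L^2\big)\frac{\sum_{t<T}t^2r_t^2}{T^2}.$$
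*Such kernels exist for every $\beta$.*

**Remark.** The $B_t$ are bounded whenever $\log m_t=O(t)$. In [1], the corresponding factor is absorbed into $O(1)$ by assuming $\gamma_t\|g_t\|_\infty=O(1)$. Taking $m_t=\lceil t^{2+d/\beta}\rceil$ gives $r_t\le1/t$, and both theorems yield
$$\mathbb E\,KL(q^*\|\tilde q_T)=O(1/T)=O\big(m_T^{-\beta/(d+2\beta)}\big).$$
This is the rate announced in [1], and it approaches $m_T^{-1/2}$ as $\beta/d\to\infty$. The proofs, in Appendices B and C, share one idea. Smoothing by $G_{h_t}$ increases the error by at most $O(r_t^2)$, however rough the iterate is, so only the posterior needs to be smooth.

### 4.3 Failure of the Original Tuning

One might hope that (2) fails only through the rare events on which the divergence is infinite. In fact it also fails in $L_1$ distance, which is bounded.

**Proposition 4.** *On the circle, let $N=1$, $p\equiv1$ and $q^*(\theta)=1+\frac12\cos2\pi\theta$. Let $K$ be a bounded even probability density supported in $[-\frac14,\frac14]$, so that $K$ is $\beta$-valid for all $\beta<2$. Run (2) with deterministic $\gamma_t\in(0,1]$, and put $e_t=\mathbb E\|\tilde q_t-q^*\|_1$.*

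*(a) If $m_t\equiv m$ and $\gamma_t\le Cr_t$ for a fixed $C$, then $\liminf_{m\to\infty}e_T\ge\frac14$ for every $T$.*

*(b) If $\frac43<\beta<2$, $m_t=\lceil t^{2+1/\beta}\rceil$ and $\gamma_t=O(1/t)$, then $e_T$ is not $O(T^{-1/2})$.*

**Remark.** By Pinsker's inequality, each part rules out (5) with fixed constants once the number of particles is unbounded. Part (a) is the reason we drop the cap $\Delta r_t/M$ on the stepsize. Part (b) shows that an arbitrary $\beta$-valid kernel is not enough. The proof is in Appendix D.

**Open question.** For $\beta>1$, Theorem 3 recovers the rate but not the coefficient $2M^2$ of $1/T$. We do not know whether that coefficient and the stepsize $2/(t+1)$ can be kept without assumptions on the iterates.

## 5 Related Work

| Result | Update | Smoothness | Assumed about the iterates | Allows $m_t\to\infty$ |
|---|---|---|---|---|
| [1], Theorem 1 | (2) | any $\beta$ | lower bound, bounded gradients | no |
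| Theorem 2 | (3) | $\beta\le1$ | nothing | yes |
| Theorem 3 | (4) | any $\beta$ | nothing | yes |

**Relation to the original analysis.** The algorithm and the form of (5) are due to Dai et al. [1]. We use none of their lemmas, and we do not treat their separate result on integral approximation. Their Appendix B passes from $\epsilon$-optimality of a prox-mapping to a variational inequality with the same $\epsilon$, which is not valid in general. On two points, take $g_t=0$, $\tilde q_t=(\frac12,\frac12)$ and $\tilde q_{t+1}=(\frac12-\delta,\frac12+\delta)$. Then $\epsilon=O(\delta^2)$, whereas $\langle\log(\tilde q_{t+1}/\tilde q_t),\tilde q_{t+1}-(1,0)\rangle\sim2\delta$. Our smoothing inequalities control first-order terms of this kind directly.

**Relation to adaptive importance sampling.** The closest later work is by Korba and Portier [4]. They show that the exact full-data step contracts $KL(q^*\|\cdot)$ by the factor $1-\gamma$, and our inequality (7) is a stochastic version of this fact. They also remark that the lower bound assumed in [1] is unrealistic. Bianchi et al. [5] use unnormalized kernel iterates, as (4) does. Both papers prove almost sure convergence for their own algorithms. Rates for idealized iterations appear in [2, 3]. The floor in (3) is a defensive mixture [7, 8].

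**Relation to kernel smoothing.** The kernel $2K-K*K$ is the twicing kernel [9], whose small-bias property is studied by Newey, Hsieh and Robins [10]. The effect of repeated smoothing on convergence rates has been analyzed for regularized particle filters [11]. Inequality (9) can be read as a bound on a Donsker–Varadhan functional [12].

**Other tools.** The exchangeability argument for (8) adapts the classical analysis of Laplace's add-one estimator; see [13]. The weighting in Lemma 5 is standard in stochastic optimization [14].

## 6 Conclusion

The KL guarantee for PMD follows from a lower bound on the bandwidth and an upper bound on the divergence, both implied by its hypotheses. The rate for growing samples requires changes to the kernel step and the stepsize. With those changes, it follows on the torus from short one-step inequalities and a telescoping sum.

# Appendix

## A The Bound under the Original Assumptions

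*Proof of Theorem 1.*

**The bandwidth is bounded below.** Condition on $\tilde q_t$, and partition $\mathbb R^d$ into cubes of side $Rh_t$. One of them meets $\Omega$ in a set of positive $\tilde q_t$-mass, and with positive probability all $m_t$ particles fall in that set. Then $\tilde q_{t+1}$ vanishes outside a cube of side $3Rh_t$. So does $\tilde q_{t+1}^+$, by (1) and $\gamma_{t+1}<1$. Hence (A3) forces $|\Omega|\le(3Rh_t)^d$. By Cauchy–Schwarz, $1=\int K\le(2R)^{d/2}\mu$. Together these give $c\mu r_t\ge2$ for every $t$.

**The divergence is bounded above.** The index $n_t$ is independent of $\tilde q_t$ and takes each value with positive probability. So, almost surely, $|\log(\tilde q_t/F_n)|\le M$ on $\Omega$ for all $n$ and all $t\le T$. Averaging over $n$ gives $|\log(\tilde q_t/F)|\le M$. At $t=1$ this yields $Z\ge e^{-M}\int p=e^{-M}$, and at $t=T$ it yields $F\le e^M\tilde q_T$. Thus $q^*\le e^{2M}\tilde q_T$, and
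$$KL(q^*\|\tilde q_T)\le2M\le cM\mu r_T\le\mathcal C_2r_T .$$
The other two terms of (5) are nonnegative. ∎

**Remark.** To see that $c$ must depend on the kernel, take $\Omega=[0,1]$, $\beta=1$, and prior and likelihood equal to $1$. Let $K$ be uniform on $[-R,R]$ and $m_t=R^3$, for an integer $R$. Then $\tilde q_t=\frac12$ on $\Omega$ for $t\ge2$. The hypotheses hold with $\Delta=1$, $M=\log2$, $D_1=0$, $\mu^2=1/(2R)$, $\nu=R/2$ and $\mathcal L=R^{-2}$. At $T=2$, the left side of (5) is $\log2$. If $c$ were independent of $R$, the right side would tend to $(\log2)^2<\log2$ as $R\to\infty$.

## B Convergence for Nonnegative Kernels

Both rate proofs end with the same recursion.

**Lemma 5.** *If $C,\epsilon_t\ge0$ and real numbers $v_t$ satisfy $v_{t+1}\le\frac{t-1}{t+1}v_t+\frac C{(t+1)^2}+\epsilon_t$ for $t\ge1$, then $v_T\le\frac CT+\frac4{T^2}\sum_{t<T}t^2\epsilon_t$ for $T\ge2$.*

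*Proof.* Multiply by $t(t+1)$ and sum over $t<T$ to get $T(T-1)v_T\le C(T-1)+2\sum_{t<T}t^2\epsilon_t$. Then use $T(T-1)\ge T^2/2$. ∎

We also use Hoeffding's lemma [15]: if $\xi$ has mean zero and takes values in an interval of length $2M$, then $\mathbb Ee^{\gamma\xi}\le e^{\gamma^2M^2/2}$.

*Proof of Theorem 2.* For any positive function $f$, write $D(f)=\int q^*\log(q^*/f)$. Condition on $q=\tilde q_t$ and drop the index $t$. Define
$$w=\Big(\frac{F_n}{Zq}\Big)^\gamma,\qquad u=qw,\qquad W=\frac1m\sum_iw(\theta_i),\qquad\rho=\frac1m\sum_iw(\theta_i)G_h(\cdot-\theta_i).$$
Since $\alpha_i=w(\theta_i)/(mW)$, the update (3) gives
$$D(\tilde q_{t+1})=D(\rho+\lambda W)+\log W+\log(1+\lambda).\tag{6}$$

**Mirror step.** We have $u=q^{1-\gamma}(q^*)^\gamma e^{\gamma\xi}$ with $\xi=\log(F_n/F)$. For each $\theta$, the variable $\xi(\theta)$ has mean zero over $n$ and lies in an interval of length $2M$. Hence $\mathbb ED(u)=(1-\gamma)D(q)$. By Hoeffding's lemma and Hölder's inequality,
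$$\mathbb EW=\mathbb E\int u\le e^{\gamma^2M^2/2}\int q^{1-\gamma}(q^*)^\gamma\le e^{\gamma^2M^2/2}.$$
Jensen's inequality then gives
$$\mathbb E\,[D(u)+\log W]\le(1-\gamma)D(q)+\gamma^2M^2/2.\tag{7}$$

**Sampling.** By Cauchy–Schwarz, $0\le G_h\le\mu^2h^{-d}=m\lambda/B_t\le m\lambda$. This holds at every step, so (3) gives $\sup q/\inf q\le1+m_{t-1}$. For $t=1$ the same bound follows from (B1). Therefore $\sup w/\inf w\le B_t$.

Fix $n$ and $\theta$, draw one more independent particle $\theta_0\sim q$, and put $Y_i=w(\theta_i)G_h(\theta-\theta_i)$. The variables $Y_0,\dots,Y_m$ are i.i.d. with mean $(G_h*u)(\theta)$, and $Y_0\le m\lambda\inf w\le m\lambda W$. By independence and then symmetry, with $0/0=0$,
$$\mathbb E\,\frac{(G_h*u)(\theta)}{\rho(\theta)+\lambda W}=\mathbb E\,\frac{mY_0}{m\lambda W+Y_1+\dots+Y_m}\le\mathbb E\,\frac{mY_0}{Y_0+\dots+Y_m}\le1 .$$
By Jensen's inequality, the logarithm of the ratio on the left has nonpositive mean. Integrating against $q^*$ and averaging over $n$,
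$$\mathbb ED(\rho+\lambda W)\le\mathbb ED(G_h*u).\tag{8}$$

**Smoothing.** Let $s=K_h*q^*$ and $v=K_h*u$, so that $G_h*u=K_h*v$. Then
$$\int q^*\log(K_h*v)\ \ge\ \int s\log v\ \ge\ \int s\log s-D(u)\ \ge\ \int s\log q^*-D(u).$$
The first inequality uses concavity of the logarithm and evenness of $K$. The second is Jensen's inequality for the convex function $(x,y)\mapsto x\log(x/y)$. The third is $KL(s\|q^*)\ge0$. Since $\int q^*\log q^*$ is invariant under translation,
$$D(G_h*u)-D(u)\le\int(q^*-s)\log q^*=\int K(z)\,KL\big(q^*(\cdot-hz)\,\big\|\,q^*\big)\,dz .$$
Now $q^*\ge\Delta^{-1}$, so $KL(f\|q^*)\le\int(f-q^*)^2/q^*\le\Delta\|f-q^*\|_2^2$ for every density $f$. By (B2) with $\beta\le1$, and (B3),
$$D(G_h*u)\le D(u)+\Delta\nu^2\mathcal L^2r^2.\tag{9}$$

Insert (7)–(9) into (6), use $\log(1+\lambda)\le\lambda$, and take full expectations:
$$\mathbb ED(\tilde q_{t+1})\le\frac{t-1}{t+1}\,\mathbb ED(\tilde q_t)+\frac{2M^2}{(t+1)^2}+\big(B_t\mu^2+\Delta\nu^2\mathcal L^2\big)r_t^2 .$$
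Lemma 5 finishes the proof. ∎

## C Convergence for Any Smoothness

*Proof of Theorem 3.* We track $v_t=\mathbb E\|f_t-F\|_2^2$. This suffices because two applications of $\log x\le x-1$ give
$$KL(q^*\|\tilde q_t)=\int\frac FZ\log\frac F{f_t}+\log\frac{\int f_t}Z\le\frac1Z\int\frac{(f_t-F)^2}{f_t}\le\frac{\|f_t-F\|_2^2}{a^2}.\tag{10}$$
Condition on $f=f_t$ and drop the index $t$. The functions $f$, $F$ and $u$ take values in $[a,b]$, and $\tilde q\ge\Delta^{-1}$.

**Mirror step.** Fix $\theta$ and let $g=\log(f/F_n)$, so that $|g|\le\log\Delta$ and $\mathbb Eg=\log(f/F)$. For $s\in[0,1]$, put $U=fe^{-sg}\in[a,b]$ and $\psi(s)=(U-F)^2$. Then
$$\mathbb E\psi'(0)=-2f(f-F)\log\frac fF\le-\frac2\Delta(f-F)^2,\qquad\psi''=2g^2U(2U-F)\le4b^2\log^2\Delta .$$
Apply Taylor's formula at $s=\gamma$ and integrate over $\theta$:
$$\mathbb E\|u-F\|_2^2\le(1-2\gamma/\Delta)\|f-F\|_2^2+2\gamma^2b^2\log^2\Delta.\tag{11}$$

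**Sampling.** Given $n$, the function $\rho$ is an average of $m$ i.i.d. terms with mean $G_h*u$. Clipping does not increase the distance to $F$ at any point. Hence
$$\mathbb E\|f_{t+1}-F\|_2^2-\mathbb E\|G_h*u-F\|_2^2\le\frac{\|G_h\|_2^2}m\,\mathbb E\int\frac{u^2}{\tilde q}\le4\Delta b^2\mu^2r^2.\tag{12}$$
Here $\|G\|_2\le2\mu$, because $\hat G=\hat K(2-\hat K)$.

**Smoothing.** Let $A\phi=\phi-K_h*\phi$. This operator is self-adjoint on $L_2$, its norm is at most $1$ because $|1-\hat K|\le1$, and $G_h*u=u-A^2u$. With $e=u-F$,
$$\|G_h*u-F\|_2^2=\|e-A^2u\|_2^2\le\|e\|_2^2-2\langle Ae,Au\rangle+\|Au\|_2^2=\|e\|_2^2-\|Ae\|_2^2+\|AF\|_2^2 .$$
By the vanishing moments of $K$, the function $-Aq^*$ is the integral against $K(z)$ of the Taylor remainder of $q^*(\cdot-hz)$. Minkowski's inequality and (B2) give $\|AF\|_2=Z\|Aq^*\|_2\le b\nu\mathcal Lr$. Thus
$$\|G_h*u-F\|_2^2\le\|u-F\|_2^2+b^2\nu^2\mathcal L^2r^2.\tag{13}$$

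If $t+1\ge\Delta$, then (11)–(13) give
$$v_{t+1}\le\frac{t-1}{t+1}v_t+\frac{2b^2\Delta^2\log^2\Delta}{(t+1)^2}+b^2\big(4\Delta\mu^2+\nu^2\mathcal L^2\big)r_t^2 .$$
If $t+1<\Delta$, the same inequality holds because $v_{t+1}\le(b-a)^2\le b^2\log^2\Delta$. Lemma 5 and (10) prove the bound.

For existence, let $J$ be the self-convolution of the uniform density on a small centered cube, so that $0\le\hat J\le1$. Choose an integer $k>\beta/2$ and set $K=\sum_{j=1}^k(-1)^{j+1}\binom kjJ^{*j}$. Then $1-\hat K=(1-\hat J)^k$ lies in $[0,1]$ and vanishes to order $2k$ at the origin, so $K$ is $\beta$-valid. It is even, and it is supported in $[-\frac14,\frac14]^d$ if the cube is small enough. ∎

## D Lower Bounds for the Original Tuning

*Proof of Proposition 4.* Let $\phi(\theta)=\cos2\pi\theta$ and $y_t=\mathbb E\int\phi\,\tilde q_t$. Then $y_1=0$ and $|y_t-\frac14|\le e_t$. Since $K$ is even,
$$\int\phi\,\tilde q_{t+1}=\kappa_t\sum_i\alpha_i\phi(\theta_i),\qquad\kappa_t=\int K(z)\cos(2\pi h_tz)\,dz\in[0,\,1-c_1h_t^2],$$
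where $c_1>0$ depends only on $K$.

Write $q=\tilde q_t$ and $w=(q^*/q)^{\gamma_t}$ on $\{q>0\}$. Comparing both $\alpha_i$ and $1/m_t$ with $w(\theta_i)/m_t$ gives
$$\sum_i\Big|\alpha_i-\frac1{m_t}\Big|\le\frac2{m_t}\sum_i|w(\theta_i)-1| .$$
Given $q$, the right side has mean $2\int q|w-1|$. Where $q\le q^*$, concavity gives $q(w-1)\le\gamma_t(q^*-q)$. Where $q>q^*$,
$$q(1-w)\le\gamma_t\,q\log\frac q{q^*}\le\gamma_t(q-q^*)\Big(1+\log\frac q{q^*}\Big).$$
In both parts of the proposition $m_t$ is nondecreasing, so $q/q^*\le2\|K\|_\infty m_t$. Since $\mathbb E\phi(\theta_i)=y_t$, we obtain
$$|y_{t+1}-\kappa_ty_t|\le c_2\,\gamma_te_t\log(2m_t),\tag{14}$$
with $c_2$ depending only on $K$.

(a) Since $e_t\le2$, the right side of (14) tends to $0$ as $m\to\infty$. By induction $y_T\to0$, so $\liminf e_T\ge\frac14$.

(b) Here $h_t\asymp t^{-1/\beta}$. Suppose $e_t=O(t^{-1/2})$. Then $y_t\to\frac14$, and (14) gives, for large $t$ and some $c_3>0$,
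$$y_t-y_{t+1}\ge c_3t^{-2/\beta}-O(t^{-3/2}\log t).$$
Because $1<2/\beta<3/2$, summing over $t\ge T$ gives $e_T\ge y_T-\frac14\ge c_4T^{1-2/\beta}$ for large $T$ and some $c_4>0$. Since $1-2/\beta>-\frac12$, this contradicts $e_T=O(T^{-1/2})$. ∎
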